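# Architectural Bias in Recurrent Neural Networks – The Exact Fractal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) with small weights that reads sequences from a finite automaton arranges its activations on a fractal set. Tiňo and Hammer (2003) enclosed the dimension of this set between two numbers computed from the extreme contraction rates of the network. Their lower bound requires disjoint activation clusters. In this paper we determine the dimension. For analytic sigmoids, any number of neurons and Lebesgue almost every choice of weights, the Hausdorff and box-counting dimensions both equal the zero of the singular value pressure, capped at the number of neurons. The formula holds for all automata simultaneously. It covers contractive networks with disjoint clusters, and allows arbitrary overlaps when the contraction rate is below a threshold, which is 1/2 for one-hot input codes. For logistic and tanh units, the recurrent matrix can be any fixed matrix in this range without zero minors, and only the input weights and biases need be typical.

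## 1 Introduction

The hidden states of an RNN fed with symbolic sequences form structured clusters before any training (Kolen, 1994; Christiansen & Chater, 1999). To tell what a network has learned, one has to know how much of this structure comes from the architecture alone. Tiňo and Hammer (2003) measured this *architectural bias* by fractal dimension. They treated a contractive RNN as an iterated function system (IFS) directed by an automaton, and proved that the dimensions of its activation sets lie between two numbers $s_2\le s_1$.

The number $s_1$ treats every direction as contracting at the slowest rate, and $s_2$ at the fastest. A random weight matrix contracts different directions at different rates, so a gap remains. The natural candidate for the true value is Falconer's singularity dimension $s_*$, which Feng and Simon (2023) proved to be an upper bound. Matching lower bounds are known for affine maps (Falconer, 1988; Li, Pan & Zhang, 2026), for conformal or dominated triangular maps (Feng & Simon, 2022), and for separated systems in the plane (Li, Pan, Tong & Xu, 2026). A general RNN belongs to none of these classes. Its maps also share one weight matrix and one nonlinearity, so they cannot be perturbed freely. We prove that $s_*$ is nevertheless the correct value for almost all weights.

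Sections 2 and 3 fix the notions of dimension and the symbolic setting. Section 4 proves dimension estimates for analytic IFSs under a condition at periodic points. Section 5 verifies the hypotheses for almost every RNN, and Section 6 contains the main theorem. Earlier work is discussed in Section 7, examples follow in Section 8, and Section 9 concludes.

## 2 Fractal dimensions

We write $\dim_H\le\dim_B^-\le\dim_B^+$ for the Hausdorff, lower box-counting and upper box-counting dimensions (Falconer, 1990). Balls $B(x,\rho)$ are closed, and $H$ denotes Shannon entropy.

**Definition 2.1** *For a compactly supported probability measure $\nu$ on $\mathbb R^k$, put*
$$\mathcal H(\nu,\rho)=-\int\log\nu(B(x,\rho))\,d\nu(x),\qquad \dim_E\nu=\limsup_{\rho\to0}\frac{\mathcal H(\nu,\rho)}{-\log\rho}.$$

A ball of radius $R\ge1$ splits into at most $CR^k$ sets of diameter at most 1. Over each of them, $1/\nu(B(x,1))$ has $\nu$-integral at most 1. By Fubini's theorem, for every $\varphi\ge0$,
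$$\int\frac{\int_{B(x,R)}\varphi\,d\nu}{\nu(B(x,1))}\,d\nu(x)\le CR^k\int\varphi\,d\nu.\tag{1}$$
The same covering argument and Jensen's inequality show that $\mathcal H(\nu,\rho)$ differs by $O(1)$ from the entropy of $\nu$ on a grid of mesh $\rho$.

## 3 Finite automata and automata-directed IFS

### 3.1 Symbolic sequences

Let $\mathcal G$ be a finite, strongly connected directed multigraph with edges labeled by a finite alphabet $\mathcal A$. We list input symbols with the most recent first. For a vertex $q$, let $\Sigma_q$ consist of the sequences $i=i_1i_2\ldots$ read backwards along infinite paths that end at $q$. The union $\Sigma_{\mathcal G}$ of these sets is compact and invariant under the shift $\sigma$. We write $i|n=i_1\ldots i_n$. A *loop* at $q$ is a word read backwards along a closed path at $q$.

### 3.2 Analytic IFS

Let $X\subset\mathbb R^N$ be compact and convex, and let $\mathcal O\subset\mathbb C^N$ be a bounded convex open neighborhood of $X$. An *analytic IFS* consists of maps $f_a$, $a\in\mathcal A$, that are holomorphic and injective near $\overline{\mathcal O}$, are real on real points, and satisfy
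$$f_a(X)\subset X,\qquad f_a(\overline{\mathcal O})\subset\mathcal O,\qquad \|Df_a\|<1\ \text{ on }\overline{\mathcal O}.$$
For a word $u=u_1\ldots u_n$ put $f_u=f_{u_1}\circ\dots\circ f_{u_n}$. The coding map and the invariant sets are
$$\pi(i)=\lim_{n\to\infty}f_{i|n}(x),\qquad K_q=\pi(\Sigma_q),\qquad K=\pi(\Sigma_{\mathcal G}).$$

### 3.3 Subsystems

A *block set* is a set $\mathcal B$ of at least two words of equal length. Let $\mu$ be the uniform Bernoulli measure on $\mathcal B^{\mathbb N}$, and put $\nu_{\mathcal B}=\pi\mu$ and $K_{\mathcal B}=\pi(\mathcal B^{\mathbb N})$. If $\mathcal B$ consists of loops at $q$, then $K_{\mathcal B}\subset K_q$.

**Definition 3.1** *A block set is decodable if $\mu$-almost every $i$ is the only element of $\mathcal B^{\mathbb N}$ with image $\pi(i)$.*

**Lemma 3.2** *Every block set satisfies $\dim_HK_{\mathcal B}\ge\dim_E\nu_{\mathcal B}$.*

*Proof:* For an ergodic measure of a $C^2$ diffeomorphism of a compact manifold, the conditional measures on stable manifolds have a local dimension almost everywhere, and it is constant (Ledrappier & Young, 1985, Section 7). A measure with constant local dimension has that number as both its entropy dimension and its Hausdorff dimension (Young, 1982).

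Choose disjoint closed intervals $I_b\subset(0,1)$, $b\in\mathcal B$, and affine bijections $e_b:I_b\to[0,1]$. Choose also affine maps $e'_b:[0,1]\to(0,1)$ of slope $\pm\varepsilon$ with disjoint images. The maps $(e_b,f_b,e'_b)$ on $I_b\times(\overline{\mathcal O}\cap\mathbb R^N)\times[0,1]$ have disjoint domains and disjoint images, and for suitable signs they preserve orientation. By the disc theorem (Palais, 1960), they extend to one diffeomorphism of the sphere $S^{N+2}$.

The uniform Bernoulli measure on the resulting horseshoe is a product. Its stable factor $\hat\nu$ projects onto $\nu_{\mathcal B}$ and lives on $K_{\mathcal B}\times C_\varepsilon$, where $\dim_B^+C_\varepsilon=\log|\mathcal B|/\log(1/\varepsilon)$. Hence
$$\dim_E\nu_{\mathcal B}\le\dim_E\hat\nu\le\dim_H(K_{\mathcal B}\times C_\varepsilon)\le\dim_HK_{\mathcal B}+\dim_B^+C_\varepsilon .$$
Let $\varepsilon\to0$. □

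## 4 Dimension estimates for $K_q$

### 4.1 Upper bounds

Let $\alpha_1\ge\dots\ge\alpha_N$ denote singular values. Put $\phi^s=\alpha_1\cdots\alpha_k\alpha_{k+1}^{s-k}$ for $k\le s\le k+1\le N$, and $\phi^s=|\det|^{s/N}$ for $s>N$.

**Definition 4.1** *The singularity dimension $s_*$ is the zero of the strictly decreasing function*
$$P(s)=\lim_{n\to\infty}\frac1n\log\sum_{u}\ \sup_{i\in\Sigma_{\mathcal G},\ i|n=u}\phi^s\big(Df_u(\pi\sigma^ni)\big),$$
*where $u$ runs over the words of length $n$ that occur in $\Sigma_{\mathcal G}$.*

Feng and Simon (2023, Theorem 1.1) proved that, for every $C^1$ IFS and every subshift, the image of the subshift has upper box-counting dimension at most $s_*$. Thus
$$\dim_B^+K_q\le\dim_B^+K\le\min\{N,s_*\}.\tag{2}$$

An ergodic measure on $\Sigma_{\mathcal G}$ has an entropy $h$ and exponents $0<\chi_1\le\dots\le\chi_N$. Here $\chi_k$ is the almost sure limit of $-\frac1n\log\alpha_k(Df_{i|n}(\pi\sigma^ni))$. Let $S$ be the convex function that interpolates $S(k)=\chi_1+\dots+\chi_k$ linearly on $[0,N]$. The subadditive variational principle (Cao, Feng & Huang, 2008) states that
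$$P(s)=\sup\{h-S(s)\},\qquad 0\le s\le N,\tag{3}$$
where the supremum is over ergodic measures.

### 4.2 Twisting

Let $p$ be the fixed point of $f_w$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $Df_w(p)$ in order of non-increasing modulus. Suppose that they are distinct and non-resonant, that is, $\lambda_l\ne\lambda^\beta$ for all multi-indices with $|\beta|\ge2$. By Poincaré's theorem (Arnold, 1988), there are holomorphic coordinates $y$ centered at $p$ with
$$y\circ f_w=\Lambda y,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N).$$
They are unique up to order and scaling, and depend holomorphically on parameters. The formula $y=\Lambda^{-m}y\circ f_w^m$ extends them to local coordinates on all of $\mathcal O$.

**Definition 4.2** *A pair of words $(w,v)$ is twisting if*

* (T1) *$\lambda^\beta\neq1$ for all $\beta\in\mathbb Z^N\setminus\{0\}$;*
* (T2) *the Jacobian $J$ of $y\circ f_v\circ y^{-1}$ at $0$ has a nonzero minor $J_{I'I}$ whenever $|I|=|I'|$ and $|I\setminus I'|\le1$.*

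*The IFS is twisting if every pair of distinct words of equal length is twisting.*

A $k$-vector $\xi$ at a point of $X$ has coordinates $\xi_I=dy_I(\xi)$. Let $\theta=\sum_I\theta_I(y)\,dy_I$ be a holomorphic $k$-form near $p$, possibly vector valued. Expanding the $\theta_I$ in power series gives, for large $m$,
$$\theta\big((f_w^m)_*\xi\big)=\sum_{\beta}c_\beta(\lambda^\beta)^m,\qquad |c_\beta|\le C^{|\beta|+1}|\xi|\sup|\theta|,\qquad c_{1_I}=\theta_I(0)\,\xi_I,\tag{4}$$
where $1_I$ is the indicator vector of $I$.

**Lemma 4.3** *Let $(w,v)$ be twisting.*

*(a) For some $m$, the derivative of $f_w^mf_v$ at its fixed point has eigenvalues of distinct moduli, which are therefore real.*

*(b) Suppose the $\lambda_l$ are real. Given finitely many nonzero multivectors at points of $X$, there is one concatenation $u$ of copies of $w$ and $v$ such that all their images under $f_u$ have all coordinates nonzero.*

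*Proof:* (a) By (T1), two eigenvalues have equal modulus only if they are complex conjugates. Group the indices into the corresponding blocks of size one or two, and take conjugate coordinates in each block of size two.

The derivative in question is $\Lambda^m(J+o(1))$. Expand its characteristic polynomial in principal minors, and rescale the variable by $|\lambda_l|^m$. Let $I$ be the union of the blocks preceding that of $l$. Only the minors indexed by $I$ together with a subset of the block of $l$ survive. Hence the rescaled eigenvalues belonging to this block are asymptotic to those of $\operatorname{diag}(\lambda_l/|\lambda_l|)^m\tilde J$. Here $\tilde J$ is the invertible Schur complement with entries $J_{I\cup l,I\cup l'}/J_{II}$, for $l,l'$ in the block.

For a block of size two, $\tilde J$ has rows $(\gamma,\gamma')$ and $(\bar\gamma',\bar\gamma)$, and $\gamma\gamma'\ne0$ by (T2). By (T1) and Kronecker's theorem, we can let $m\to\infty$ so that $(\lambda_l/|\lambda_l|)^m\gamma\to|\gamma|$ in all such blocks at once. The limiting eigenvalues $|\gamma|\pm|\gamma'|$ have distinct moduli.

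(b) The numbers $|\lambda^\beta|$ are now distinct. A sum (4) with a nonzero coefficient is therefore nonzero for all large $m$. Apply this to $\theta=f_v^*dy_{I'}$. If $\xi_I\ne0$ and $|I\setminus I'|\le1$, then $(f_vf_w^m)_*\xi$ has nonzero $I'$-coordinate for all large $m$. Repeat this step $N$ times. □

### 4.3 Aligned subsystems

Let $\mathbb D_R\subset\mathbb C^N$ be the polydisc of radius $R$ about $0$. Let $\Pi_k$ be the orthogonal projection of $\wedge^k\mathbb C^N$ onto $e_1\wedge\dots\wedge e_k$.

**Definition 4.4** *A block set is $\eta$-aligned if, in a real analytic chart around $K_{\mathcal B}$, its maps $f_b$ extend to holomorphic maps $F_b:\mathbb D_5\to\mathbb D_\eta$ with*
$$\|\gamma_{b,k}^{-1}\wedge^kDF_b(z)-\Pi_k\|\le\eta\qquad(z\in\mathbb D_5,\ 1\le k\le N)$$
*for some constants $\gamma_{b,k}\ne0$.*

**Lemma 4.5** *Let the IFS be twisting. Fix a vertex $q$ and an ergodic measure on $\Sigma_{\mathcal G}$ with $h>0$. For large $n$ there is an $o(1)$-aligned block set of at least $e^{nh-o(n)}$ loops at $q$. Uniformly over its elements,*
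$$\alpha_k(DF_b)=e^{-n\chi_k+o(n)}\ \text{ on }\mathbb D_5,\qquad \|\wedge^kDf_b\|\le e^{-nS(k)+o(n)}\ \text{ on }X .$$

*Proof:* Since $h>0$, there are two distinct loops at $q$ of equal length. By Lemma 4.3(a) and squaring, there is a twisting pair $(w,v)$ of loops at $q$ with $\lambda_1>\dots>\lambda_N>0$. We use its fixed point $p$ and real coordinates $y$.

*Step 1: typical words.* We claim that, for almost every $i$, the words $u=i|n$ satisfy
$$\sup_{\mathcal O}\|\wedge^kDf_u\|\le e^{-nS(k)+o(n)},\qquad\|\wedge^kDf_u(p)\|\ge e^{-nS(k)-o(n)}.\tag{5}$$

Put $\varphi_m(i)=\log\|\wedge^kDf_{i|m}(\pi\sigma^mi)\|$, and cut $u$ into pieces of length $m$. In the chain rule, the piece ending at position $l$ is differentiated at a point whose distance from $\pi\sigma^li$ is exponentially small in $n-l$. Averaging over the $m$ offsets of the cuts gives
$$\sup_{\mathcal O}\log\|\wedge^kDf_u\|\le\frac1m\sum_{l<n}\varphi_m(\sigma^li)+O_m(1).$$
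Birkhoff's theorem, followed by $m\to\infty$, proves the first bound.

For the second, let $n'=\lfloor(1-\varepsilon)n\rfloor$. By the first bound and Cauchy's estimate, $\wedge^kDf_{i|n'}$ has Lipschitz constant at most $e^{-n'S(k)+o(n)}$ on $X$. Its norm at $\pi\sigma^{n'}i$ is $e^{-n'S(k)+o(n)}$. The same therefore holds at the exponentially close point $f_{i_{n'+1}\ldots i_n}(p)$. The remaining symbols cost a factor $e^{O(\varepsilon n)}$, and $\varepsilon$ is arbitrary.

By the Shannon–McMillan–Breiman and Egorov theorems, at least $e^{nh-o(n)}$ words satisfy (5) uniformly. Add connecting words of bounded length to turn them into loops at $q$. This preserves (5).

*Step 2: steering into $u$.* Let $\xi^k=\partial_{y_1}\wedge\dots\wedge\partial_{y_k}$ at $p$. By Lemma 4.3(b), a fixed loop $v_1$ makes all coordinates of all $(f_{v_1})_*\xi^k$ nonzero. Apply (4) to this multivector and to $\theta=\wedge^kDf_u$. By (5), some $c_{1_I}$ has norm at least $e^{-nS(k)-o(n)}$.

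Put $\lambda_*=\lambda_1\cdots\lambda_N$, and let $R$ be the number of multi-indices with $\lambda^\beta\ge\lambda_*$. These include every $1_I$. The other terms of (4) total at most $(\vartheta\lambda_*)^me^{-nS(k)+o(n)}$, with a fixed $\vartheta<1$.

Choose $m_0=o(n)$ growing faster than all previous error terms. For any $R$ distinct integers $l\in[0,NR]$, the generalized Vandermonde matrix $((\lambda^\beta)^l)$ is invertible, since its nodes are positive and distinct. Thus, for each $k$, at most $R-1$ of these integers fail to satisfy
$$\big|(f_uf_w^{m_0+l}f_{v_1})_*\xi^k\big|\ge\lambda_*^{m_0}e^{-nS(k)-o(n)}=e^{-nS(k)-o(n)}.$$
Some $m=m_0+l$ therefore works for all $k$.

*Step 3: steering out of $u$.* By Lemma 4.3(b) and compactness, there are a constant $c>0$ and a finite list of loops with the following property. Given a unit $k$-vector for each $k$ at a point of $X$, one loop $v_2$ in the list sends them all to multivectors with leading coordinate of modulus at least $c$.

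Choose $v_2$ for the multivectors of Step 2. Put $u'=v_2uw^mv_1$ and $\tilde F=y\circ f_{u'}\circ y^{-1}$. On a fixed complex neighborhood of $0$, all $k\times k$ minors of $D\tilde F$ have modulus at most $e^{-nS(k)+o(n)}$. At $0$, the leading principal minor has modulus at least $e^{-nS(k)-o(n)}$.

*Step 4: padding.* Choose $m'=o(n)$ growing faster than these errors, and put $b=w^{m'}u'w^{m'}$. Then $F_b=\Lambda^{m'}\tilde F\Lambda^{m'}$ maps $\mathbb D_5$ into $\mathbb D_{o(1)}$.

Relative to the leading principal minor, every other minor is reduced by a factor exponentially small in $m'$. By Cauchy's estimate, the leading minor varies on $\mathbb D_5$ by a factor $1+o(1)$. This gives alignment and the singular values. The bound on $X$ follows from (5).

There are only boundedly many choices of the connecting words, $m$ and $v_2$. Keep the words $u$ with the most frequent choice. The resulting loops $b$ are distinct and have equal length. □

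### 4.4 Lower bounds for aligned subsystems

In this subsection, $\mathcal B$ is a decodable, $\eta$-aligned block set of a twisting IFS, and $\eta$ is small in terms of $N$. We work in its chart and regard elements of $\mathcal B$ as single letters. Suppose that
$$|\log\alpha_k(DF_b(z))+a_k|\le\delta\quad\text{for all }b,z,k,$$
where $a_k>0$ and $\delta\ge1$. The constants $c$ and $C$ depend only on $N$. Put $\rho_k(u)=\alpha_k(DF_u(0))$.

A *continuation* is a left-infinite sequence $\omega=\ldots\omega_{-2}\omega_{-1}$ over $\mathcal B$. It lists the inputs still to come. Random continuations and words are always uniformly distributed.

**Lemma 4.6** *There are holomorphic maps $\Phi_\omega=\mathrm{id}+O(\eta)$ on $\mathbb D_4$, real on real points and continuous in $\omega$, such that*
$$T=T_{\omega,u}=\Phi_\omega\circ F_u\circ\Phi_{\omega u}^{-1}$$
*is triangular on $\mathbb D_2$: the component $T_l$ depends only on $z_1,\dots,z_l$. Moreover,*
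$$|\partial_lT_l|\asymp\rho_l(u),\qquad\rho_{l+1}(u)\le C2^{-|u|}\rho_l(u),\qquad\log\frac{\rho_l(bu)}{\rho_l(u)}=-a_l+O(\delta).\tag{6}$$
*Write $z=(z',z'')\in\mathbb C^k\times\mathbb C^{N-k}$ and $T=(T'(z'),T''(z',z''))$. Then*
$$\|(DT')^{-1}\|\le\frac C{\rho_k(u)},\qquad\|\partial_{z'}T''\,(DT')^{-1}\|\le C\eta,\qquad\|\partial_{z''}T''\|\le C\rho_{k+1}(u).\tag{7}$$

*Proof:* Consider the cone of aperture 1 about $e_1\wedge\dots\wedge e_k$. Both $\wedge^kDF_b$ and its transpose map it into a cone of aperture $O(\eta)$, and contract it projectively by a factor $O(\eta)$. This has two consequences. First, $\wedge^kDF_u(z)$ is a nonzero multiple of $\Pi_k+O(\eta)$, uniformly over nonempty words $u$. Second, the forms $F_u^*(dz_1\wedge\dots\wedge dz_k)$, normalized to have leading coefficient 1, converge uniformly as $u$ runs through the suffixes of $\omega$.

The kernels $E^k_\omega$ of the limit forms are holomorphic fields of $(N-k)$-planes, $O(\eta)$-close to $0\times\mathbb C^{N-k}$. They are integrable and nested, since the approximating fields are. Also, $DF_u$ maps $E^k_{\omega u}$ to $E^k_\omega$.

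Define the $k$th coordinate of $\Phi_\omega(z)$ as the $k$th coordinate of the point where the leaf of $E^k_\omega$ through $z$ meets $\mathbb C^k\times0$. Then $\Phi_\omega=\mathrm{id}+O(\eta)$, so $D\Phi_\omega=I+O(\eta)$ on $\mathbb D_3$. Its first $k$ coordinates are constant on the leaves of $E^k_\omega$. Hence $T$ is triangular.

Each $\wedge^kDT$ is again a multiple of $\Pi_k+O(\eta)$. It follows that $|\partial_lT_l|\asymp\alpha_l(DT)$ and $|\partial_{l+1}T_{l+1}|\le C\eta|\partial_lT_l|$. For a single letter, the pluriharmonic function $\log|\partial_lT_l|$ oscillates by $O(\eta)$ on $\mathbb D_2$, so it is Lipschitz on $\mathbb D_1$. The map $T$ sends $\mathbb D_2$ into $\mathbb D_{C\eta}$, so it strongly contracts $\mathbb D_1$. Diagonal entries multiply under composition, and summing a geometric series gives bounded distortion and (6).

Finally, each entry of the three matrices in (7) is, up to sign, a minor of $DT$ divided by $\det DT'$. These minors have orders $k-1$, $k$ and $k+1$ respectively, and those of order $k$ are not the leading one. This proves (7). □

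Each $T_l$ is strictly monotone in $z_l$, so $T'$ is injective on real points. By (7) and path lifting, for real $z\in\mathbb D_1$,
$$T'\text{ has a }\tfrac{C}{\rho_k(u)}\text{-Lipschitz inverse branch on the complex ball }B\big(T'z',c\rho_k(u)\big),\tag{8}$$
which is real on real points.

Let $\Phi^k_\omega$ denote the first $k$ coordinates of $\Phi_\omega$.

**Lemma 4.7** *For every $x\in K_{\mathcal B}$ and every real $k$-plane, some $D\Phi^k_\omega(x)$ is injective on that plane.*

*Proof:* Take distinct $b,b'\in\mathcal B$ and put $\omega=\ldots bb$. The map $F_b$ is conjugate to the triangular map $T_{\omega,b}$. Its eigenvalues $\lambda_l$ at the fixed point are therefore real, with distinct moduli. By (7), vectors in $E^k_\omega$ shrink as $O(|\lambda_{k+1}|^m)$ under $DF_b^m$. Thus $E^k_\omega$ is the common kernel of $dy_1,\dots,dy_k$, where $y$ linearizes $F_b$.

Lemma 4.3(b), applied to $(b,b')$, gives a word $u$ that moves the plane to one transversal to $E^k_\omega$. The continuation $\omega u$ has the required property. □

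Put $Z^k_\omega=\Phi^k_\omega\circ\pi$. Let $\kappa^k_{\omega,i}$ be the conditional measure of $\mu$ on the level set of $Z^k_\omega$ through $i$, and put
$$h_k=H(i_1\mid\omega,Z^k_\omega(i)).$$
Given $\omega$ and $i|l$, the values $Z^k_\omega(i)$ and $Z^k_{\omega(i|l)}(\sigma^li)$ determine each other, because $T'$ is injective. Therefore, with brackets denoting cylinders,
$$\kappa^k_{\omega,i}[i|n]=\prod_{l<n}\kappa^k_{\omega(i|l),\sigma^li}[i_{l+1}].$$
Apply Birkhoff's theorem on the two-sided shift. If $h_k>0$, then $\kappa^k_{\omega,i}$ is almost surely non-atomic. If $h_k=0$, then $(\omega,Z_\omega^k(i))$ almost surely determines $i$.

We have $h_0=\log|\mathcal B|>0$, and decodability gives $h_N=0$. Fix $k<N$ with $h_k>0=h_{k+1}$. Then, almost surely,
$$\text{the last coordinate of }Z^{k+1}_\omega\text{ has a non-atomic law under }\kappa^k_{\omega,i}.\tag{9}$$

Suppose that $k\ge1$. For $u\in\mathcal B^n$ and $i\in\mathcal B^{\mathbb N}$, put $\rho=\rho_{k+1}(u)$ and
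$$U(j)=\frac{\pi(uj)-\pi(ui)}\rho,\qquad Y_\omega(j)=\frac{Z^k_\omega(uj)-Z^k_\omega(ui)}\rho .$$
Let $M_\omega$ be the image of $\mu/\mu\{|Y_\omega|\le1\}$ under $j\mapsto(Y_\omega(j),j)$, and let $\zeta_n$ be its marginal on $\mathbb R^k$. We choose $\omega,u,i$ independently at random. By (1),
$$\mathbb E\,\zeta_n(B(0,R))\le CR^k\qquad(R\ge1).\tag{10}$$

The next lemma is the main step.

**Lemma 4.8** *As $n\to\infty$, the measures $\zeta_n$ converge vaguely, in probability, to Lebesgue measure normalized on the unit ball.*

*Proof:* We show that a limit of $M_\omega$ is a product measure, and that changing $\omega$ shears it into another product measure. This forces translation invariance.

*Step 1: product structure.* We claim that, for $\varphi\in C_c(\mathbb R^k)$ and $\varphi'\in C(\mathcal B^{\mathbb N})$,
$$M_\omega(\varphi\otimes\varphi')-\zeta_n(\varphi)\,\kappa^k_{\omega u,i}(\varphi')\to0\quad\text{in probability.}\tag{11}$$
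The law of $\omega u$ does not depend on $n$. By bounded convergence, we may fix this continuation and let $u$ be its suffix of length $n$. Write $Z=Z^k_{\omega u}$.

Since $Y_\omega$ is a function of $Z$, we may replace $\varphi'$ by $\mathbb E(\varphi'\mid Z)$. By (6) and (8), for large $n$ the condition $|Y_\omega(j)|\le R$ implies $|Z(j)-Z(i)|\le CR2^{-n}$. So (11) follows from (10) if the conditional expectation is a continuous function of $Z$. In general, approximate it in $L^1$ by such a function. By (1) and (10), the resulting error is small in probability, uniformly in $n$.

*Step 2: linearization.* Let $T=T_{\omega,u}$ and $z(j)=\Phi_{\omega u}\pi(j)$. Using the branch (8) at $z(i)$, define
$$\Xi_n(y,z'')=\rho^{-1}\Big[T''\big(T'^{-1}(T'z'(i)+\rho y),\,z''\big)-T''(z(i))\Big].$$
This function is holomorphic for $|y|<c2^n$ and $z''$ in the polydisc of radius 2. It vanishes at $(0,z''(i))$. By (7), $\|\partial_y\Xi_n\|\le C\eta$ and $\|\partial_{z''}\Xi_n\|\le C$. When $|Y_\omega(j)|<c2^n$,
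$$\Phi_\omega\pi(uj)-\Phi_\omega\pi(ui)=\rho\,\big(Y_\omega(j),\ \Xi_n(Y_\omega(j),z''(j))\big).$$
In particular, for fixed $R$, large $n$ and any continuations $\omega,\omega'$,
$$|Y_\omega(j)|\le R\ \Longrightarrow\ |U(j)|+|Y_{\omega'}(j)|\le C(1+R).\tag{12}$$

Now suppose that $\omega$ converges along a sequence of values of $n$, and keep the name $\omega$ for its limit. Suppose also that $\omega u\to\omega^*$ and $\pi(ui)\to x$. By Montel's theorem, a subsequence of $\Xi_n$ converges. The first derivatives of the limit are bounded and entire in $y$. By Liouville's theorem, the limit has the form $L_0y+\psi_0(z'')$ with $\|L_0\|\le C\eta$. By (6), the first component of $\psi_0$ is a strictly monotone function of the real variable $z_{k+1}$ alone.

Applying $D\Phi_\omega(x)^{-1}$, we obtain
$$U(j)=LY_\omega(j)+\psi(j)+o(1),\tag{13}$$
uniformly where $Y_\omega(j)$ is bounded. The linear map $L$ is $O(\eta)$-close to the inclusion $\mathbb R^k\to\mathbb R^N$, and $D\Phi_\omega^k(x)L=I$. The map $\psi$ is continuous, with values in $\ker D\Phi^k_\omega(x)$. It separates any two sequences that are separated by the last coordinate of $Z^{k+1}_{\omega^*}$.

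*Step 3: passing to the limit.* Take independent continuations $\omega^0,\omega^1,\ldots$, all used with the same $u$ and $i$. By (10) and (12), the measures $M_{\omega^l}$ and the ratios of their normalizing constants are tight.

Apply the theorems of Prokhorov and Skorokhod to these objects jointly with the continuations, the sequence $ui$ and the conditional measures. Every sequence of values of $n$ then has a subsequence along which we may assume that all of them converge almost surely, together with $\omega^0u\to\omega^*$. We keep the names $\omega^l$ for the limits. Almost surely:

* by (11), $M_{\omega^l}$ tends to a nonzero product $\zeta^l\otimes\kappa^l$;
* the continuations $\omega^l$ are dense, since they are independent and uniformly distributed;
* the pair $(\omega^*,\kappa^0)$ satisfies (9), since the law of $(\omega^0u,\kappa^k_{\omega^0u,i})$ does not depend on $n$.

Fix such an outcome and apply Step 2 to $\omega^0$. Put $Q_l=D\Phi^k_{\omega^l}(x)$ and $A_l=Q_lL=I+O(\eta)$. By (13),
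$$Y_{\omega^l}(j)=A_lY_{\omega^0}(j)+Q_l\psi(j)+o(1).$$
By (12), no mass arrives from infinity. Hence the shear
$$(y,j)\mapsto(y+A_l^{-1}Q_l\psi(j),\,j)$$
takes $\zeta^0\otimes\kappa^0$ to a product measure.

*Step 4: invariance.* Let $\Gamma\subset\mathbb R^k$ be the closed group of translations that send $\zeta^0$ to a multiple of itself. Disintegrate the sheared measure over $j$. The translates of $\zeta^0$ by $A_l^{-1}Q_l\psi(j)$ are multiples of a single measure for $\kappa^0$-almost every $j$, and by continuity for every $j$ in the support. Thus
$$A_l^{-1}Q_l\big(\psi(j)-\psi(j')\big)\in\Gamma\qquad(j,j'\in\operatorname{supp}\kappa^0).$$

By (9), the compact set $\psi(\operatorname{supp}\kappa^0)$ is infinite. It therefore has nonzero differences that tend to $0$ and whose directions converge to a unit vector $e\in\ker Q_0$. Taking integer multiples shows that $\Gamma$ contains $\mathbb R\,A_l^{-1}Q_le$ for every $l$.

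Suppose that all these vectors lay in a hyperplane $\mathcal V\subset\mathbb R^k$. Then $L\mathcal V+\mathbb Re$ would be a $k$-plane that each $Q_l$ maps into $A_l\mathcal V$. By density, every $D\Phi^k_\omega(x)$ would be singular on this plane, contrary to Lemma 4.7. So $\Gamma=\mathbb R^k$.

The proportionality factor is a continuous homomorphism from $\mathbb R^k$ to $(0,\infty)$. Consequently $\zeta^0$ is a multiple of $e^{\langle\gamma,y\rangle}dy$ for some $\gamma$. By (10) and Fatou's lemma, $\liminf_{R\to\infty}R^{-k}\zeta^0(B(0,R))$ is almost surely finite. This forces $\gamma=0$, and the normalization fixes the multiple. □

**Theorem 4.9** *Under the assumptions of this subsection, for some $0\le k<N$,*
$$\dim_HK_{\mathcal B}\ge\frac{\log|\mathcal B|+\sum_{l\le k}(a_{k+1}-a_l)-C\delta}{a_{k+1}+C\delta}.$$

*Proof:* Keep the index $k$ chosen above. Write $\Delta=\sum_{l\le k}(a_{k+1}-a_l)$ and
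$$\mathcal E_n=\mathbb E\,\mathcal H\big(\Phi^k_\omega F_u\nu_{\mathcal B},\rho_{k+1}(u)\big),\qquad u\in\mathcal B^n .$$
We first show that
$$\mathcal E_n\ge n(\Delta-C\delta)-o(n).\tag{14}$$
For $k=0$ we have $\mathcal E_n=\Delta=0$, so let $k\ge1$.

Compute $\mathcal E_{n+1}$ from $(\omega,bu)$ and $\mathcal E_n$ from $(\omega b,u)$. Since $\Phi^k_\omega F_{bu}=T'_{\omega,b}\Phi^k_{\omega b}F_u$,
$$\mathcal E_{n+1}-\mathcal E_n=-\mathbb E\log\zeta_n(\Theta_n).$$
Here $\Theta_n$ is the preimage under $T'_{\omega,b}$ of the ball of radius $\rho_{k+1}(bu)$ about $Z^k_\omega(bui)$, recentered and magnified by $1/\rho_{k+1}(u)$.

The maps $T'_{\omega,b}$ form a compact family of embeddings of the real unit cube. Hence $\Theta_n$ lies within $o(1)$ of an ellipsoid from a compact family. By (6), the volume of this ellipsoid relative to the unit ball is $e^{-\Delta+O(\delta)}$. By (10), $\log^+\zeta_n(\Theta_n)$ is uniformly integrable. Lemma 4.8 and Fatou's lemma give $\liminf(\mathcal E_{n+1}-\mathcal E_n)\ge\Delta-C\delta$, which proves (14).

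Put $r_n=e^{-n(a_{k+1}+C\delta)}$, with $C$ so large that $r_n\le e^{-n}\rho_{k+1}(u)$ whenever $|u|\le n$. Let $\mathcal Q_n$ be the grid cell of mesh $r_n$ that contains $\pi(i)$. Then
$$H(\mathcal Q_n)=n\log|\mathcal B|-\sum_{l<n}H(i_{l+1}\mid i|l,\mathcal Q_n)+H(\mathcal Q_n\mid i|n).$$
The last term is at least $\mathcal E_n-O(1)$, because the maps $\Phi^k_\omega$ are uniformly Lipschitz.

In the sum we may also condition on an independent $\omega$. By (8), the data $(\omega,i|l,\mathcal Q_n)$ locate $Z^{k+1}_{\omega(i|l)}(\sigma^li)$ within $Ce^{-n}$. Since $h_{k+1}=0$, the exact value and the continuation $\omega(i|l)$ determine $i_{l+1}$. The joint law of these three variables does not depend on $l$. By Lusin's theorem, the approximate value predicts $i_{l+1}$ with error probability $o(1)$, uniformly in $l$. By Fano's inequality, the sum is $o(n)$.

Divide by $-\log r_n$ and apply Lemma 3.2. □

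### 4.5 Lower bounds for $K_q$

We use two smallness conditions on a block set:
$$|\mathcal B|\max_{b\in\mathcal B,\,x\in X}|\det Df_b(x)|<1,\tag{15}$$
$$|\mathcal B|\max_{b\in\mathcal B,\,x\in X}\|Df_b(x)\|<1.\tag{16}$$

**Theorem 4.10** *Consider a twisting analytic IFS and a vertex $q$.*

*(a) If every block set of loops at $q$ satisfying (15) is decodable, then $\dim_HK_q\ge\min\{N,s_*\}$.*

*(b) If every block set of loops at $q$ satisfying (16) is decodable, then $\dim_HK_q\ge\min\{1,s_*\}$.*

*Proof:* Let $s>0$ be smaller than the claimed bound. By (3), some ergodic measure has $h>S(s)$. Keep $\lceil e^{nS(s)}\rceil$ of the loops supplied by Lemma 4.5.

For large $n$ they satisfy (15), because $S(s)<S(N)$. In case (b) they satisfy (16), because $S(s)<S(1)$. So they form a decodable block set. Apply Theorem 4.9 with $a_l=n\chi_l$ and $\delta=o(n)$, and let $n\to\infty$:
$$\dim_HK_q\ge\min_{0\le k<N}\Big(k+\frac{S(s)-S(k)}{\chi_{k+1}}\Big).$$
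By convexity, $S(s)\ge S(k)+(s-k)\chi_{k+1}$ for every $k$. The minimum is thus at least $s$. □

## 5 Recurrent networks as IFS

Let $g:\mathbb R\to\Omega$ be real analytic with nowhere vanishing derivative, where $\Omega$ is a compact interval. Examples are the logistic function, tanh and arctan. Let $G$ apply $g$ to each coordinate. The symbols, at least two in number, have distinct codes $c_a\in\mathbb R^D$. An RNN with $N$ neurons and parameters $t=(W,V,d)$ acts on $X=\Omega^N$ by
$$f_a(x)=G(Wx+d_a),\qquad d_a=Vc_a+d.\tag{17}$$

Let $\ell$ be the maximum of $|g'|$ over the coordinates of all points of the sets $WX+d_a$. The *contraction rate* is $r=\ell\|W\|$, and $\mathcal P=\{t:r<1\}$ is the set of contractive networks. Those with $\det W\ne0$ define analytic IFSs.

The set $\mathcal P$ is open and connected. Indeed, for $x_0\in X$, the path $(\tau W,V,d+(1-\tau)Wx_0)$, $0\le\tau\le1$, stays in $\mathcal P$ and joins $t$ to the subspace $W=0$.

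We call $W$ *admissible* if $g$ is logistic or tanh, $\|W\|\sup|g'|<1$, and no minor of $W$ vanishes. Below, $\mathcal T$ denotes either $\mathcal P$ or the space of all $(V,d)$ for one fixed admissible $W$. Both carry Lebesgue measure.

**Lemma 5.1** *For almost every $t\in\mathcal T$, the IFS (17) is twisting.*

*Proof:* There are countably many pairs, so fix distinct words $w,v$ of length $n$. Work in a connected complex neighborhood of $\mathcal T$, with the set $\det W=0$ removed.

For $\beta\in\mathbb Z^N\setminus\{0\}$, let $R_\beta$ be the product of $\lambda^\beta-1$ over all orderings of the eigenvalues. It is holomorphic. Suppose that no $R_\beta$ vanishes identically. Locally only finitely many resonances are possible, so the parameters with distinct, non-resonant eigenvalues form a connected open set. On this set, the product $R_*$ of all minors in (T2) is holomorphic, since it does not depend on the order or scaling of $y$. It therefore suffices to show that none of $R_\beta$, $R_*$ vanishes identically.

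*Reduction to matrices.* If $\mathcal T=\mathcal P$, take $W=\varepsilon W_0$ with $W_0$ invertible, and let $\varepsilon\to0$. Then
$$\varepsilon^{-1}Df_a\to M_a=\operatorname{diag}(g'(d_a))W_0,\qquad D^2f_a=O(\varepsilon^2).\tag{18}$$
For fixed $W$ and logistic $g$, add $\log\varepsilon$ to each bias and divide the state by $\varepsilon$. The maps become $g_\varepsilon(\varepsilon Wx+d_a)$, where $g_\varepsilon(z)=e^z/(1+\varepsilon e^z)$. So (18) holds on a fixed invariant ball, with $W_0=W$ and with the exponential function in place of $g$. A tanh network is affinely conjugate to a logistic network with matrix $4W$, so it needs no separate treatment.

Put $A=Df_w(p)$. The normalized linearizing map has derivative $\lim_m A^{-m}Df_w^m(x)$. This is an infinite product whose $m$th factor is
$$A^{-m}\big[A^{-1}Df_w(f_w^mx)\big]A^m=I+O(\varepsilon(C\varepsilon)^m).$$
It therefore tends to $I$ as $\varepsilon\to0$. Write $M_w=M_{w_1}\cdots M_{w_n}$. The numbers $\varepsilon^{-n}\lambda_l$ tend to the eigenvalues of $M_w$. If these are distinct, there are no resonances for small $\varepsilon$, and $\varepsilon^{-n}J$ tends to the matrix of $M_v$ in an eigenbasis of $M_w$.

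*The functions $R_\beta$.* Take $V=0$, with $g''\neq0$ at the first coordinate of $d$. All $M_a$ then equal one matrix $M$. For either choice of $\mathcal T$, we can arrange that
$$M=\operatorname{diag}(\vartheta^{b_1},\dots,\vartheta^{b_N})\,W_1,$$
where $W_1$ has no zero minors, $b_1<\dots<b_N$ are rationally independent, and $\vartheta>0$ is as small as we wish.

Write $[l',l]$ for the principal minor of $W_1$ on the indices $l',\dots,l$, with empty minors equal to 1. The eigenvalues of $M$ are
$$m_l=\vartheta^{b_l}\frac{[1,l]}{[1,l-1]}(1+o(1)).$$
Given $\beta$, choose $\vartheta$ and then $\varepsilon$ small. This yields $R_\beta\neq0$.

*The function $R_*$.* Delete the first row and column of $M$. The remaining matrix has eigenvalues asymptotic to $\vartheta^{b_l}[2,l]/[2,l-1]$, for $l\ge2$. By the Desnanot–Jacobi identity,
$$[1,l-1]\,[2,l]-[1,l]\,[2,l-1]$$
is a product of two minors of $W_1$, so it is nonzero. For small $\vartheta$, the two matrices thus share no eigenvalue. Hence every left and right eigenvector of $M$ has nonzero first coordinate. In an eigenbasis of $M$, the matrix $E=e_1e_1^T$ has no zero entry.

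Choose a linear functional $\psi$ that separates the codes, and put $Vc=\tau\psi(c)e_1$. Then $M_a=(I+\tau\gamma\psi(c_a)E)M+O(\tau^2)$ with $\gamma\ne0$. In the eigenbasis of $M$,
$$(M_v-M_w)_{ll'}=\tau\gamma E_{ll'}m_{l'}^n\sum_{j=1}^n\psi(c_{v_j}-c_{w_j})\,(m_l/m_{l'})^{j-1}+O(\tau^2).$$
The sum is a fixed nonzero polynomial in $m_l/m_{l'}$. For $l\ne l'$ and small $\vartheta$, its argument is very large or very small, so the sum is nonzero.

An eigenbasis of $M_w$ differs from this basis by $O(\tau)$. In it, $M_v$ is an invertible diagonal matrix plus $O(\tau)$, and every off-diagonal entry has order exactly $\tau$. Its principal minors have order 1, and its minors with $|I\setminus I'|=1$ have order exactly $\tau$. Choosing $\tau$ and then $\varepsilon$ small gives $R_*\ne0$. □

Let $c_-$ and $c_+$ be the smallest and largest distances between two distinct codes, and put
$$r_0=\frac{c_-}{c_-+c_+}.$$
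For one-hot codes, and for any two-symbol alphabet, $r_0=1/2$.

**Lemma 5.2** *For almost every $t\in\mathcal T$, the following hold for all block sets.*

*(a) If $r<r_0$ and (15) holds, the block set is decodable.*

*(b) If (16) holds, the block set is decodable.*

*Proof:* There are countably many block sets, so fix one. By Fubini's theorem, it suffices to fix a sequence and show that the parameters giving it a second coding form a null set. The maps are injective, so a common prefix can be cancelled.

This leaves countably many problems of the following form. A sequence $i$ begins with a symbol $a$, and a word $u_0$ begins with $a'\ne a$. Let $z(i)=G^{-1}\pi(i)$ be the net input. We must show that the parameters with $z(i)=z(j)$ for some $j\in u_0\mathcal B^{\mathbb N}$ form a null set. The hypotheses are open conditions, so we may work locally.

(a) Choose an affine function $\psi$ with $\psi(c_a)-\psi(c_{a'})\ge c_-$ and $|\psi|\le c_+/2$ on all codes. Vary $(V,d)$ so that each $d_e$, $e\in\mathcal A$, changes by $\psi(c_e)\tau$. Let $\tau$ range over a small ball in $\mathbb R^N$ on which $|\det Df_b|\le\vartheta<1/|\mathcal B|$.

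For $u\in u_0\mathcal B^n$ and $x\in X$, consider the equation
$$z(i)-G^{-1}f_u(x)=0 .$$
By the chain rule, the $\tau$-derivative of the left side is $(\psi(c_a)-\psi(c_{a'}))I$ plus a matrix of norm at most $c_+r/(1-r)<c_-$. So each $x$ has at most one solution $\tau(x)$ in the ball. The implicit function theorem gives
$$|\det D\tau(x)|\le C|\det Df_u(x)|\le C'\vartheta^n .$$
By the area formula, the solutions for all $u$ and $x$ have total volume $O((|\mathcal B|\vartheta)^n)$. This tends to zero, and Fubini's theorem completes the argument.

(b) Put $\Delta_j(t)=z(i)-z(j)$. This function is analytic on the connected set $\mathcal T$. It is not identically zero: fix $W$ with $\|W\|\ell<1$ for all biases, taking $W=0$ if $\mathcal T=\mathcal P$, and make $V(c_a-c_{a'})$ large.

On small complex neighborhoods of the parameter and of $X$, we have $\|Df_b\|\le\vartheta<1/|\mathcal B|$. If $j$ and $j'$ share their first $n$ blocks, then $\Delta_j-\Delta_{j'}=O(\vartheta^n)$. By Cauchy's estimate, the same holds for derivatives of any fixed order.

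At a zero of $\Delta_j$, some partial derivative $\Delta'_j$ of some component, possibly of order zero, vanishes with nonzero gradient. By countability, fix this derivative, a coordinate direction $e$ and a number $c>0$ with $|\partial_e\Delta'_j|\ge c$ at the zero.

Choose one representative $j'$ from each of the $|\mathcal B|^n$ cylinders. For large $n$, the parameters in question lie in the union of the sets
$$\{|\Delta'_{j'}|\le C\vartheta^n,\ |\partial_e\Delta'_{j'}|\ge c/2\}.$$
The second derivatives of $\Delta'_{j'}$ are uniformly bounded, so each set has volume $O(\vartheta^n)$. The total again tends to zero. □

## 6 RNNs driven by finite automata

**Theorem 6.1** *Fix the number of neurons $N$, the activation function $g$ and the input codes as in Section 5. For Lebesgue almost every contractive network $(W,V,d)\in\mathcal P$, the following holds for every strongly connected transition graph $\mathcal G$ and every vertex $q$:*
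$$\dim_HK_q=\dim_B^-K_q=\dim_B^+K_q=\min\{N,s_*\},\tag{19}$$
*provided that at least one of these conditions is met:*

1. *the sets $f_a(K)$, $a\in\mathcal A$, are pairwise disjoint;*
2. *$r<r_0$;*
3. *$\min\{N,s_*\}\le1$.*

*The same formula then holds for $K$. Without any of the three conditions, $\dim_HK_q\ge\min\{1,s_*\}$.*

*For logistic and tanh units, all these statements hold for every admissible $W$ and almost every $(V,d)$.*

*Proof:* Discard the null sets of Lemmas 5.1 and 5.2. They do not depend on $\mathcal G$. The upper bound is (2).

Under condition 1, the map $\pi$ is injective on $\Sigma_{\mathcal G}$, so every block set of loops is decodable. Under condition 2, Lemma 5.2(a) applies. In both cases, Theorem 4.10(a) gives the lower bound.

Lemma 5.2(b) and Theorem 4.10(b) always give $\dim_HK_q\ge\min\{1,s_*\}$. This also settles condition 3. □

To compare with Tiňo and Hammer (2003), let $\mathcal G$ be deterministic. Let $r_a^{max}$ be $\alpha_1(W)$ times the largest value of $|g'|$ on the net inputs for the symbol $a$. Let $r_a^{min}$ be $\alpha_N(W)$ times the smallest such value. Their number $s_1$ is the exponent $s$ at which the adjacency matrix with edge weights $(r_a^{max})^s$ has spectral radius 1. Their number $s_2$ is defined in the same way from $r_a^{min}$. Since
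$$\prod_l(r_{u_l}^{min})^s\le\phi^s(Df_u)\le\prod_l(r_{u_l}^{max})^s,$$
we have $s_2\le s_*\le s_1$.

**Corollary 6.2** *Consider the networks that satisfy the hypothesis of Corollary 6.3 of Tiňo and Hammer (2003),*
$$\|W\|<\min\Big\{\frac1\ell,\ \frac{\min_{a\ne a'}\|V(c_a-c_{a'})\|}{\sqrt N\,|\Omega|}\Big\}.\tag{20}$$
*For almost every such network,*
$$s_2\le\dim_HK_q=\dim_B^-K_q=\dim_B^+K_q=\min\{N,s_*\}\le s_1 .$$

*Proof:* By (20), the sets $WX+d_a$ are disjoint, so condition 1 holds. The outer inequalities are those of the cited corollary. □

## 7 Discussion

For affine maps, Falconer (1988) proved the singular value formula for almost all translations, and Solomyak (1998) extended it to norms below 1/2. The last statement of Theorem 6.1 is a nonlinear counterpart: the recurrent matrix is fixed, and the input weights play the role of translations. Feng and Simon (2022) obtained such counterparts for conformal systems, dominated triangular systems and their products. Bárány and Käenmäki (2023) treated further planar triangular families.

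The closest results are two recent ones. Li, Pan, Tong and Xu (2026) prove the formula for nonlinear planar systems with strong separation, either generically or under domination and irreducibility. Li, Pan and Zhang (2026) prove it in every dimension for affine systems with Zariski dense linear parts and the strong open set condition. Theorem 6.1 treats nonlinear maps in every dimension, inside a prescribed finite-dimensional family. It assumes no domination, and conditions 2 and 3 assume no separation.

Several ideas in the proof have earlier sources.

* Gaining dimension from the conditional measures on fibers, by comparing nearby projections, is due to Wu (2025) and underlies both papers just mentioned. Product structure in thin tubes also appears in Orponen (2021). Those arguments use additive combinatorics. Lemma 4.8 instead derives exact invariance of a limit measure, in the spirit of the drift method of Benoist and Quint (2011).
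* Definition 4.2 is modeled on the pinching and twisting conditions of Bonatti and Viana (2004).
* Approximation by dominated subsystems is used by Cao, Pesin and Zhao (2019) and Morris and Shmerkin (2019).
* Adding a coordinate to remove overlaps, as in Lemma 3.2, is a standard device.
* The derivative estimate in Lemma 5.2(a) is the transversality estimate of Falconer and Solomyak. Proving injectivity only almost everywhere, through Fubini's theorem, follows Barański, Gutman and Śpiewak (2020).

One case remains open. For overlapping networks with $r_0\le r<1$ and $\min\{N,s_*\}>1$, we prove only that the dimensions lie between 1 and $\min\{N,s_*\}$.

## 8 Examples

The simulations of Tiňo and Hammer (2003) use five logistic units and recurrent weights of modulus at most $0.35$. Disjointness was not checked there, so their lower bound was not guaranteed. Every such network has $\|W\|\le1.75$, and hence $r\le0.4375$. With one-hot codes and parameters drawn from a joint density, condition 2 therefore gives (19) with probability one.

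The exceptional set in Theorem 6.1 cannot be removed. Take two tanh units, $W=\frac14I$, and two unrestricted symbols with $d_a=(0,\pm1)$. Then (20) holds, and $K$ lies on the second coordinate axis. On $K$, the Jacobians are diagonal. Their first entry is $1/4$, and their second is at most $\frac14\cosh^{-2}(3/4)<1/6$. Therefore
$$\dim_B^+K\le\frac{\log2}{\log6}<\frac12=s_* .$$

## 9 Conclusion

For almost every network in the range where Tiňo and Hammer gave two-sided bounds, the activation sets have equal Hausdorff and box-counting dimensions, given by $\min\{N,s_*\}$. For small weights the same holds without any disjointness assumption. The size of the activation pattern of such a randomly initialized network is thus fixed exactly by the input automaton and the singular values of the network's Jacobians.
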